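\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,bm,enumerate}
\usepackage[margin=2.6cm]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=red]{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\def\E{\mathbb E}\def\R{\mathbb R}\def\cF{\mathcal F}\def\cT{\mathcal T}\def\cR{\mathcal R}
\def\sD{\mathscr D}\def\sU{\mathscr U}\def\sO{\mathscr O}\def\sL{\mathscr L}
\def\sP{\mathsf P}\def\sZ{\mathsf Z}
\def\bA{\mathbf A}\def\bC{\mathbf C}\def\bF{\mathbf F}\def\bG{\mathbf G}\def\bH{\mathbf H}
\def\bM{\mathbf M}\def\bN{\mathbf N}\def\bP{\mathbf P}\def\bQ{\mathbf Q}\def\bS{\mathbf S}\def\bV{\mathbf V}
\def\bGa{\bm\Gamma}\def\bLa{\bm\Lambda}\def\bPs{\bm\Psi}\def\bTh{\bm\Theta}
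\def\h{\widehat}\def\ti{\tilde}\def\e{\varepsilon}\def\G{\Gamma}
\def\lan{\langle}\def\ran{\rangle}\def\les{\leqslant}\def\ges{\geqslant}
\DeclareMathOperator*{\esssup}{ess\,sup}
\DeclareMathOperator{\sd}{sd}

\begin{document}

\title{\bf Mean-Field Stochastic Linear-Quadratic Optimal Controls:\\
Equilibrium Solutions with Factor-Driven Random Coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract.}
We study a time-inconsistent linear-quadratic problem that contains both the expectation and the conditional expectation of the state, and in which every coefficient may be random. The coefficients are bounded Borel functions of time and of a Markov factor. The factor is driven by the same Brownian motion as the state and satisfies a reverse Poincar\'e inequality; Ornstein--Uhlenbeck processes of any dimension, degenerate or not, are examples. The weights obey the standard positivity conditions, and three of them obey a Lipschitz-type condition in the factor. The equilibrium Riccati equations then become a quadratic system of backward stochastic differential equations for matrices and integral kernels. We prove that this system has a unique bounded solution on every finite horizon. The solution yields the only equilibrium among bounded linear feedback operators of matrix-plus-kernel form. No smallness is assumed, and the control may enter the diffusion. The equilibrium theorem of Wang and Yong for deterministic coefficients is the case of a constant factor.

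\medskip
\noindent{\bf Key words.} mean-field linear-quadratic control, time-inconsistency, random coefficients, equilibrium Riccati equation, quadratic BSDE system.

\medskip
\noindent{\bf AMS subject classifications.} 49N10, 49N80, 60H10, 93E20.

\section{Introduction}

Fix $T>0$ and a complete probability space $(\Omega,\cF,\mathbb P)$ carrying a one-dimensional Brownian motion $W(\cdot)$. We write $\mathbb F=\{\cF_t\}_{t\ges0}$ for the completed filtration of $W(\cdot)$, $\E_t=\E[\,\cdot\,|\cF_t]$, and $L^2_{\cF_t}$ for the square-integrable $\cF_t$-measurable random vectors. Let $\sD$ be the set of pairs $(t,\xi)$ with $t\in[0,T)$ and $\xi\in L^2_{\cF_t}$ valued in $\R^n$. Let $\sU[t,t']$ be the space of square-integrable, progressively measurable, $\R^m$-valued processes on $[t,t']$. A pair $(t,\xi)\in\sD$ and a control $u(\cdot)\in\sU[t,T]$ determine the state through
\begin{equation}\label{state}\left\{\begin{aligned}
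dX(s)&=\big\{AX+\bar A\E_t[X]+\ti A\E[X]+Bu\big\}ds\\
&\quad+\big\{CX+\bar C\E_t[X]+\ti C\E[X]+Du\big\}dW(s),\qquad s\in[t,T],\\
X(t)&=\xi,
\end{aligned}\right.\end{equation}
and the cost through
\begin{align}
J(t,\xi;u(\cdot))&=\E\Big[\int_t^T\Big(\lan QX,X\ran+\lan\bar Q\E_t[X],\E_t[X]\ran+\lan\ti Q\E[X],\E[X]\ran+\lan Ru,u\ran\Big)ds\nonumber\\
&\quad+\lan GX(T),X(T)\ran+\lan\bar G\E_t[X(T)],\E_t[X(T)]\ran+\lan\ti G\E[X(T)],\E[X(T)]\ran\Big].\label{cost}
\end{align}
All the matrices in \eqref{state}--\eqref{cost} are allowed to be random.

\medskip
{\bf Problem (MF-SLQ).} Given $(t,\xi)\in\sD$, minimize $J(t,\xi;u(\cdot))$ over $\sU[t,T]$.

\medskip
Because $\E_t$ changes with $t$, a minimizer chosen today is in general not a minimizer tomorrow. One therefore asks for an {\it equilibrium}: a feedback rule that cannot be improved, to first order, by a deviation on a short initial interval. See Basak--Chabakauri \cite{BC}, Bj\"ork--Khapko--Murgoci \cite{BKM}, and Yong \cite{Yong2017} for this point of view.

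For deterministic coefficients, Yong treated the expectation terms in \cite{Yong2013} and the conditional expectation terms in \cite{Yong2017}. Wang--Yong \cite{WY} combined the two. Under the standard positivity conditions they solved three coupled Riccati equations and obtained an equilibrium of the form $u=\Psi_1X+\Psi_2\E[X]$; see \cite[Theorem 2.12]{WY}. Their construction applies the Arzel\`a--Ascoli theorem to deterministic matrix functions, and they list random coefficients among the remaining problems. L\"u--Ma--Wang \cite{LMW} solved equilibrium Riccati equations for forward-backward systems, again with deterministic coefficients.

For random coefficients, most of the theory concerns optimal controls. The problem without mean-field terms was solved by Tang \cite{Tang}, and by Sun--Xiong--Yong \cite{SXY} for indefinite weights. Expectation terms were added by Xiong--Xu \cite{XX} and Shao--Xu--Zhang \cite{SXZ}. Very recently, Wei--Yong \cite{WeiY} developed an operator Riccati theory for such problems, and proved global solvability under a structural condition on the diffusion terms. The operator $\E_t$ is absent from these works. In its presence, Hu--Jin--Zhou \cite{HJZ} studied open-loop equilibria, and T.~Wang \cite{TWang} found closed-loop equilibria for mean-variance and variance hedging models. We know of no existence theorem in the literature for closed-loop equilibria of the general problem \eqref{state}--\eqref{cost} with random coefficients.

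There are two obstacles. First, the Riccati equations turn into a coupled system of backward stochastic differential equations (BSDEs, for short) that is quadratic in the martingale integrands. Such systems can fail to be solvable even for bounded data; see Frei--dos Reis \cite{FdR}. Second, $\E[AX]$ is no longer a function of $\E[X]$, and feedbacks of the form $\Psi_1X+\Psi_2\E[X]$ do not suffice.

We overcome both when the coefficients are bounded Borel functions of $(s,Y(s))$, where $Y(\cdot)$ is a Markov factor satisfying a reverse Poincar\'e inequality. We keep the positivity conditions of \cite{WY}, and we impose a Lipschitz-type condition in the factor on $G$, $\bar Q$, and $\bar G$. The added conditions are automatic for deterministic data. Under these assumptions, stated as (H0)--(H3) below, our results are the following.

\begin{enumerate}[(i)]
\item The equilibrium Riccati system has a unique bounded solution, for all $n$, $m$, $T$, and without any smallness condition.
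\item Problem (MF-SLQ) has exactly one equilibrium of the form
\begin{equation}\label{form}
u(s)=\Psi(s,Y(s))X(s)+\E\big[\h\Psi(s,y,Y(s))X(s)\big]\Big|_{y=Y(s)}
\end{equation}
with bounded Borel $\Psi$ and $\h\Psi$. For deterministic data it is the equilibrium of \cite{WY}.
\item No square-integrable deviation on $[t,t+\e]$ lowers the cost by more than $K\e^{3/2}\E|\xi|^2$, for all small $\e$ and uniformly in $(t,\xi)\in\sD$.
\end{enumerate}

The proof first bounds the equilibrium value rather than the individual unknowns, as is done for deterministic data in \cite{WY,LMW}. Two further estimates carry the argument. One controls the energy of $\Psi$ on a short interval by the conditional variance of the solution at its right end. We use it in the manner of the hole-filling arguments of Struwe \cite{Struwe} and Xing--\v Zitkovi\'c \cite{XZ}, with the control problem taking the place of a Lyapunov function. The other is an energy identity for the kernels, in which the nonlinear terms cancel or have a favorable sign.

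Section \ref{sec:main} contains the assumptions and the theorem. Section \ref{sec:local} solves the Riccati system near $T$, and Section \ref{sec:global} continues the solution to $[0,T]$. The equilibrium property and uniqueness are proved in Section \ref{sec:verif}. Section \ref{sec:concl} records what is left open. Three auxiliary proofs are deferred to the Appendix.

\section{The Main Results}\label{sec:main}

Matrices carry the Frobenius inner product $\lan\cdot\,,\cdot\ran$ and norm $|\cdot|$. For random vectors or matrices, $(\xi,\eta)=\E\lan\xi,\eta\ran$ and $\|\xi\|=(\xi,\xi)^{1/2}$. The letter $K$ denotes a constant that may change from line to line. To treat the running and terminal conditional expectations together, we put
$$\bar Q(T):=\bar G,\qquad \nu(dr):=dr+\delta_T(dr).$$
In the following assumptions, $L$ and $\delta$ are positive constants.

\medskip
\noindent{\bf(H0)} The factor $Y(\cdot)$ is progressively measurable, with values in a Polish space. For $0\les t<s\les T$ there are a probability kernel $\sP_{t,s}$ and a finite signed kernel $\sZ_{t,s}$ on that space, jointly Borel in $(t,s,y)$, such that for bounded Borel $f$ and $t<\tau<s$,
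\begin{gather}
\E_t[f(Y(s))]=(\sP_{t,s}f)(Y(t))=\E[f(Y(s))]+\int_0^t(\sZ_{\theta,s}f)(Y(\theta))dW(\theta),\label{H0a}\\
\sP_{t,s}=\sP_{t,\tau}\sP_{\tau,s},\qquad\sZ_{t,s}=\sZ_{t,\tau}\sP_{\tau,s},\label{H0b}\\
|\sZ_{t,s}f|^2\les\frac L{s-t}\big[\sP_{t,s}(f^2)-(\sP_{t,s}f)^2\big].\label{H0c}
\end{gather}
We let $\sP_{s,s}$ be the identity, and we denote the law of $Y(s)$ by $\mu_s$.

\medskip
\noindent{\bf(H1)} The coefficients $A,\bar A,\ti A,B,C,\bar C,\ti C,D$ are bounded Borel functions of $(s,Y(s))$.

\medskip
\noindent{\bf(H2)} The weights $Q,\bar Q,\ti Q,R$ are bounded Borel functions of $(s,Y(s))$, and $G,\bar G,\ti G$ are bounded Borel functions of $Y(T)$. All are symmetric and positive semi-definite, and $R\ges\delta I$.

\medskip
\noindent{\bf(H3)} With $q^r(s):=\sP_{s,r}\bar Q(r)$ and $\gamma^r(s):=\sZ_{s,r}\bar Q(r)$,
$$|\sZ_{s,T}G|\les L,\qquad-Lq^r(s)\les\gamma^r(s)\les Lq^r(s),\qquad0\les s<r\les T.$$

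Inequality \eqref{H0c} is the reverse Poincar\'e inequality mentioned above. Along the factor, $q^r(s)=\E_s[\bar Q(r)]$ and $dq^r=\gamma^rdW$. The second half of (H3) gives
\begin{equation}\label{gamma}
|\lan\gamma^rx,x'\ran|\les L\lan q^rx,x\ran^{1/2}\lan q^rx',x'\ran^{1/2},\qquad|\gamma^rx|^2+|q^rx|^2\les K\lan q^rx,x\ran.
\end{equation}
Deterministic data correspond to a constant factor, for which $\sZ_{t,s}=0$. Random examples are supplied by the next result, proved in Appendix (A1).

\begin{proposition}\label{prop:ex}
Assumption {\rm(H0)} holds for the following factors, started at any deterministic point:
\begin{enumerate}[\rm(a)]
\item $dY=\beta(s,Y)ds+\varsigma(s,Y)dW$ in $\R$, where $\beta,\varsigma$ are continuous and have bounded continuous $y$-derivatives of orders one and two, and $\varsigma$ lies between two positive constants;
\item $dY=\Xi Yds+\Sigma dW$ in $\R^k$, where $k\ges1$, $\Xi\in\R^{k\times k}$, and $\Sigma\in\R^k$ are arbitrary.
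\end{enumerate}
For these factors, {\rm(H3)} holds if $G$ is Lipschitz and $\bar Q(r,y)=H_0(r)^\top Q_0(r,y)H_0(r)$ for $r\in[0,T]$, with $H_0$ bounded and deterministic, and $Q_0$ bounded, uniformly positive definite, and uniformly Lipschitz in $y$.
\end{proposition}

In case (b), the coefficients may depend on the past of $W(\cdot)$ through any finite family of iterated time integrals and exponential moving averages.

\subsection{Feedback Operators}

Let $(W',Y')$ be an independent copy of $(W,Y)$ on a second space $\Omega'$, with expectation $\E'$. Denote by $\sO$ the class of pairs $\bP=(P,\h P)$ of bounded Borel matrix functions $P(s,y)$ and $\h P(s,y,y')$. We call $P$ the {\it pointwise part} and $\h P$ the {\it kernel}. Such a pair acts on $L^2_{\cF_s}$ by
$$\bP(s)\xi=P(s,Y(s))\xi+\E'\big[\h P(s,Y(s),Y'(s))\xi'\big],$$
where $\xi'$ is the copy of $\xi$. This is the form \eqref{form}. A matrix function $P$ is identified with $(P,0)$. Products and adjoints are given by
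\begin{equation}\label{product}
\bP\bF=(PF,\ \bP\h F+\h PF),\qquad\bP\h F:=P\h F+\h P\circ\h F,\qquad\bP^*=(P^\top,\h P^*).
\end{equation}
Here $(\h P\circ\h F)(y,y')=\int\h P(y,z)\h F(z,y')\mu_s(dz)$ and $\h P^*(y,y')=\h P(y',y)^\top$. A matrix function to the left of a kernel is evaluated at $y$, and one to the right at $y'$.

At time $s$, the norm $\|\cdot\|_p$ is that of $L^p(\mu_s)$ or $L^p(\mu_s\otimes\mu_s)$, and $\|\bP(s)\|_\infty=\|P(s)\|_\infty+\|\h P(s)\|_\infty$. The operator norm on $L^2_{\cF_s}$ is $\|\cdot\|_{\rm op}$. Two elements of $\sO$ are identified if they agree almost everywhere for almost every $s$. We do not distinguish functions from their values along $(Y,Y')$.

For $\bP,\bF\in\sO$, the equation $\sL\bP+\bF=0$ stands for the pair of BSDEs
\begin{equation}\label{L}
dP=-Fds+ZdW,\qquad d\h P=-\h Fds+\h Z_1dW+\h Z_2dW',
\end{equation}
in which $\nabla\bP:=(Z,\h Z_1)$ and $\nabla'\bP:=(Z,\h Z_2)$ are required to belong to $\sO$.

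The data define the following elements of $\sO$, whose kernels do not depend on $y'$:
$$\bA=(A+\bar A,\ti A),\qquad\bC=(C+\bar C,\ti C),\qquad\bQ=(Q,\E[\ti Q]),\qquad\bG=(G,\E[\ti G]).$$
A {\it feedback operator} is an $\R^{m\times n}$-valued $\bPs\in\sO$. We write
$$\bA_\Psi=\bA+B\bPs=(A_\Psi,\h A_\Psi),\qquad\bC_\Psi=\bC+D\bPs=(C_\Psi,\h C_\Psi).$$
As in \cite{WY}, the controller acting at time $s$ uses $\E_s[X(s)]=X(s)$, so the closed-loop system is
\begin{equation}\label{closed}
dX=\bA_\Psi Xds+\bC_\Psi XdW,\qquad u=\bPs X.
\end{equation}

\subsection{Equilibrium Solutions}

Fix a feedback operator $\bPs$, a pair $(t,\xi)\in\sD$, a number $\e\in(0,T-t)$, and $u(\cdot)\in\sU[t,t+\e]$. Let $(X^\e,u^\e)$ follow \eqref{state} with the control $u(\cdot)$ on $[t,t+\e]$, and \eqref{closed} afterwards. Denote by $J^\e(t,\xi;u(\cdot))$ the right-hand side of \eqref{cost} evaluated at $(X^\e,u^\e)$. Denote by $J^0(t,\xi)$ its value when \eqref{closed} is followed on the whole of $[t,T]$.

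\begin{definition}\label{def}
A feedback operator is an {\it equilibrium} if, for every $(t,\xi)\in\sD$ and every time-independent deviation $u\in L^2_{\cF_t}$,
$$\liminf_{\e\to0^+}\frac{J^\e(t,\xi;u)-J^0(t,\xi)}\e\ges0.$$
\end{definition}

This is the condition of \cite[Definition 2.10]{WY}, required at all initial pairs and not only along one trajectory. The equilibrium Riccati system consists of
\begin{gather}
\left\{\begin{aligned}
&\sL\bGa+\bGa\bA_\Psi+\bA_\Psi^*\bGa+\bLa^*\bC_\Psi+\bC_\Psi^*\bLa+\bC_\Psi^*\G\bC_\Psi+\bQ+\bPs^*R\bPs=0,\\
&\bGa(T)=\bG,\qquad\bLa:=\nabla\bGa,
\end{aligned}\right.\label{E1}\\
\left\{\begin{aligned}
&\sL\bM^r+\bM^r\bA_\Psi+\bN^r\bC_\Psi=0\quad\hbox{on }[0,r],\qquad r\in[0,T],\\
&\bM^r(r)=I,\qquad\bN^r:=\nabla'\bM^r,
\end{aligned}\right.\label{E2}\\
\bTh:=R\bPs+B^\top\bGa+D^\top\bLa+D^\top\G\bC_\Psi+\bS=0.\label{E3}
\end{gather}
The light-face $\G$ is the pointwise part of $\bGa$. That it alone weights the diffusion is familiar from \cite{Yong2013,WeiY}. We use the notation
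\begin{gather*}
\bH^r=\bM^rB+\bN^rD,\qquad g=R+D^\top\G D,\\
\bS(s)=\int_{[s,T]}(\bH^r)^*q^r\bM^r\,\nu(dr),\qquad\bV(s)=\bGa+\int_{[s,T]}(\bM^r)^*q^r\bM^r\,\nu(dr).
\end{gather*}
From now on, $\int\cdots d\nu$ means integration over $r\in[s,T]$, where $s$ is the running time.

\begin{theorem}\label{main}
Let {\rm(H0)--(H3)} hold.
\begin{enumerate}[\rm(i)]
\item System \eqref{E1}--\eqref{E3} has a unique solution $(\bGa,\{\bM^r\},\bPs^\dag)$ with components in $\sO$.
\item The operator $\bPs^\dag$ is an equilibrium, and there is no other equilibrium in $\sO$. Its cost is $J^0(t,\xi)=(\bV(t)\xi,\xi)$.
\item There are $K,\e_0>0$ such that, for all $(t,\xi)\in\sD$, $0<\e<\e_0\wedge(T-t)$, and $u(\cdot)\in\sU[t,t+\e]$,
\begin{equation}\label{gap}
J^\e(t,\xi;u(\cdot))-J^0(t,\xi)\ges\frac\delta2\int_t^{t+\e}\|u-\bPs^\dag X^\e\|^2ds-K\e^{3/2}\|\xi\|^2.
\end{equation}
\end{enumerate}
\end{theorem}

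Part (i) is proved in Sections \ref{sec:local}--\ref{sec:global}, and parts (ii)--(iii) in Section \ref{sec:verif}.

\begin{remark}
For a constant factor, $\bLa=\bN^r=0$ and $\bS=B^\top(\bV-\bGa)$. Hence $g\bPs=-B^\top\bV-D^\top\G\bC$ and
$$\dot\bV+\bV\bA_\Psi+\bA_\Psi^*\bV+\bC_\Psi^*\G\bC_\Psi+\bQ+\bar Q+\bPs^*R\bPs=0,\qquad\bV(T)=\bG+\bar G.$$
Thus $(\G,V,V+\h V)$ is the triple $(\G,\bar\G,\ti\G)$ of \cite[Theorem 2.12]{WY}, and $(\Psi,\h\Psi)$ is the strategy $(\Psi_1^\dag,\Psi_2^\dag)$ found there.
\end{remark}

\begin{remark}
The dependence of the kernel on $y'$ cannot be avoided. Take $n=m=1$, $B=R=\ti G=1$, a random $A$, and all other data zero. Put $\psi(s)=\E_s\exp\int_s^TA\,dr$. Substitution into \eqref{E1}--\eqref{E3} gives
$$\bPs^\dag(s)\xi=-\bGa(s)\xi=-\frac{\psi(s)\,\E[\psi(s)\xi]}{1+\int_s^T\E[\psi(r)^2]dr}.$$
When $\psi(s)$ is random, this is not of the form $\Psi_1\xi+\Psi_2\E[\xi]$, even with random $\Psi_1,\Psi_2$.
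\end{remark}

\begin{remark}
Part (i) fails if the condition on $G$ is dropped. Take $n=m=1$, $Y=W$, $D=R=1$, $G={\bf1}_{\{W(T)>0\}}$, and all other data zero. For a solution in $\sO$, the process $p=(1+\G)^{-1}$ would satisfy $dp=p\Psi dW$ with $p\Psi$ bounded. But the martingale integrand of $p(T)=1-G/2$ is unbounded.
\end{remark}

\section{Lyapunov Equations and Local Solvability}\label{sec:local}

Besides $\|\cdot\|_2$ and $\|\cdot\|_\infty$, we need an intermediate norm for kernels:
$$\|\h P\|_\diamond=\max\Big\{\esssup_y\|\h P(y,\cdot)\|_2,\ \esssup_{y'}\|\h P(\cdot\,,y')\|_2\Big\}.$$
All three norms are invariant under $\h P\mapsto\h P^*$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{comp}\begin{gathered}
\|\h P\circ\h F\|_2\les\|\h P\|_2\|\h F\|_2,\qquad\|\h P\circ\h F\|_\infty\les\|\h P\|_\diamond\|\h F\|_\diamond,\\
\|\h P\circ\h F\|_\diamond\les\|\h P\|_\diamond\|\h F\|_2+\|\h P\|_2\|\h F\|_\diamond.
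\end{gathered}\end{equation}

\begin{lemma}\label{lem:mild}
Let $\bF\in\sO$. Prescribe a terminal value $\bP(r)$ with constant kernel, such that $P(r)$ and $\sZ_{t,r}P(r)$, $t<r$, are bounded. Then \eqref{L} has a unique solution on $[0,r]$. It satisfies
\begin{equation}\label{mild}
P(t)=\sP_{t,r}P(r)+\int_t^r\sP_{t,s}F(s)ds,\qquad Z(t)=\sZ_{t,r}P(r)+\int_t^r\sZ_{t,s}F(s)ds,
\end{equation}
and, for $p\in\{2,\diamond,\infty\}$,
\begin{equation}\label{smooth}
\|\h P(t)\|_p+\|\h Z_1(t)\|_p+\|\h Z_2(t)\|_p\les|\h P(r)|+K\int_t^r\frac{\|\h F(s)\|_p}{\sqrt{s-t}}\,ds.
\end{equation}
The integrals in \eqref{mild} are bounded in $\|\cdot\|_\infty$ by $K\int_t^r(s-t)^{-1/2}\|F(s)\|_\infty ds$.
\end{lemma}

The proof is in Appendix (A2). We always use the versions constructed there, which are defined at every time.

\begin{lemma}\label{lem:lin}
For every feedback operator $\bPs$, the linear equations \eqref{E1}--\eqref{E2} have unique solutions, and these are jointly Borel in $r$. Moreover, $\bGa^*=\bGa$ and $\nabla'\bGa=\bLa^*$. If $\sup_s\|\bPs(s)\|_\infty\les c$, then
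$$\mathbf w^r:=(\bGa,\bLa,\bM^r,\nabla\bM^r,\bN^r)$$
is bounded by a constant $K_c$ independent of $r$. If $\bPs_1,\bPs_2$ both obey this bound and agree on $(t_1,T]$, then $\mathbf w_1^r=\mathbf w_2^r$ on $[t_1,T]$, and
\begin{equation}\label{stab}
\|\mathbf w_1^r(t)-\mathbf w_2^r(t)\|_\infty\les K_c\sqrt{t_1-t}\sup_{s\in[t,t_1]}\|\bPs_1(s)-\bPs_2(s)\|_\infty,\qquad t\les t_1.
\end{equation}
\end{lemma}

Here and below, $\bM^r$ is extended by $I$ after time $r$, with zero drift and zero martingale integrands.

\begin{proof}
Lemma \ref{lem:mild} turns \eqref{E1}--\eqref{E2} into an affine Volterra equation for $\mathbf w^r$, whose integral kernel is bounded by $K_c(s-t)^{-1/2}$. In the norm $\sup_te^{\lambda(t-T)}\|\mathbf w^r(t)\|_\infty$, its linear part has norm at most $K_c\sqrt{\pi/\lambda}$. For large $\lambda$, Picard iteration gives existence, uniqueness, measurability, and the bound. The iterates for $\bGa$, started at zero, are self-adjoint. Exchanging $W$ and $W'$ then gives $\nabla'\bGa=\bLa^*$. Finally, $\mathbf w_1^r-\mathbf w_2^r$ solves an equation of the same type. Its free term vanishes after $t_1$ and is bounded on $[t,t_1]$ by the right-hand side of \eqref{stab}.
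\end{proof}

In the next lemma, $X$ may be vector- or matrix-valued and may be adapted to $(W,W')$. In that case the operators act in $\omega$ with $\omega'$ frozen, and $(\cdot\,,\cdot)$ is taken on $\Omega\times\Omega'$. On kernels, this action agrees with the notation $\bP\h F$ of \eqref{product}.

\begin{lemma}\label{lem:ito}
Let $\bPs$ be a feedback operator. Let $v,b,\sigma,\rho$ be square-integrable and progressively measurable, and let $X$ be a square-integrable solution of
\begin{equation}\label{forced}
dX=(\bA_\Psi X+Bv+b)ds+(\bC_\Psi X+Dv+\sigma)dW+\rho\,dW',\qquad u:=\bPs X+v.
\end{equation}
Then, with $\bTh$ defined by the expression in \eqref{E3},
\begin{equation}\label{I1}
\frac d{ds}(\bGa X,X)+(\bQ X,X)+(Ru,u)=(gv,v)+2((\bTh-\bS)X,v)+(\bGa\rho,\rho)+\cR,
\end{equation}
where $\cR=2(\bGa X,b)+\big(2\bLa X+2\G(\bC X+Du)+\G\sigma,\sigma\big)$. If $\rho=0$, then for some square-integrable $\chi^r$,
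\begin{equation}\label{I2}
d(\bM^rX)=(\bH^rv+\bM^rb+\bN^r\sigma)ds+\chi^rdW,\qquad s\les r.
\end{equation}
\end{lemma}

The proof is in Appendix (A3). Along \eqref{closed} with $X(t)=\xi$, the lemma gives
\begin{equation}\label{rep}
(\bGa(t)\xi,\xi)=(\bG X(T),X(T))+\int_t^T\big[(\bQ X,X)+(Ru,u)\big]ds,\qquad\bM^r(t)\xi=\E_t[X(r)].
\end{equation}
Consequently $0\les\bGa\les\bV$ and $J^0(t,\xi)=(\bV(t)\xi,\xi)$.

By \eqref{product}, the pointwise parts satisfy a closed system. It is the system of the {\it reduced problem}, in which $\ti A,\ti C,\ti Q,\ti G$ and all kernels vanish. Every identity above therefore holds for the pointwise parts as well. Multiplying by indicators of sets in $\cF_t$, we may use these identities with $\E_t$ in place of $\E$. In particular, $0\les\G\les V$ and $g\ges\delta I$.

Equation \eqref{E3} is thus the fixed point equation $\bPs=\cT(\bPs)$, where
$$\cT(\bPs):=-g^{-1}\big(B^\top\bGa+D^\top\bLa+D^\top\G\bC+\bS\big).$$
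The restriction of $\cT(\bPs)$ to $[t,T]$ depends only on that of $\bPs$.

\begin{proposition}\label{prop:local}
On each interval $[t,T]$ there is at most one bounded fixed point of $\cT$. A bounded fixed point on $(t_1,T]$, where $0\les t_1\les T$, extends to $[(t_1-h)^+,T]$ for some $h>0$.
\end{proposition}

\begin{proof}
Since $g\ges\delta I$, estimate \eqref{stab} also holds for $\cT(\bPs_1)-\cT(\bPs_2)$. Applying it on successive short intervals gives uniqueness. For the extension, continue the given fixed point by zero to $\bPs_0\in\sO$, and put $c=1+\sup_s\|\bPs_0\|_\infty+\sup_s\|\cT(\bPs_0)\|_\infty$. Consider the feedback operators on $[(t_1-h)^+,T]$ that are bounded by $c$ and agree with $\bPs_0$ on $(t_1,T]$. If $2cK_c\sqrt h\les1$, then $\cT$ maps this set into itself and is a contraction.
\end{proof}

\section{Construction of Equilibrium Solutions: An Energy Approach}\label{sec:global}

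Let $t_*$ be the infimum of those $t$ for which $\cT$ has a bounded fixed point on $[t,T]$. By Proposition \ref{prop:local}, $t_*<T$, and there is a fixed point $\bPs$ on $(t_*,T]$ that is bounded on compact subintervals. By the same proposition, Theorem \ref{main}(i) follows once we show that
\begin{equation}\label{goal}
\sup_{t_*<s\les T}\|\bPs(s)\|_\infty<\infty.
\end{equation}
In this section all times belong to $(t_*,T]$, and $K$ is independent of them and of $r$. Steps 1--4 bound the pointwise part, and Steps 5--6 the kernel.

When $b=\sigma=0$, equation \eqref{forced} reads $dX=(\bA X+Bu)ds+(\bC X+Du)dW+\rho\,dW'$. Hence, with $K$ depending only on the data,
\begin{equation}\label{open}
\sup_{s\in[t,t_1]}\|X(s)\|^2\les K\Big(\|X(t)\|^2+\int_t^{t_1}\big(\|u\|^2+\|\rho\|^2\big)ds\Big).
\end{equation}

\medskip
{\bf Step 1. The value is bounded.}
Let $X$ satisfy \eqref{forced} with $\rho=0$. By \eqref{I2} and It\^o's formula,
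$$\frac d{ds}(q^r\bM^rX,\bM^rX)=2(q^r\bM^rX,\bH^rv+\bM^rb+\bN^r\sigma)+(q^r\chi^r,\chi^r)+2(\gamma^r\bM^rX,\chi^r).$$
By \eqref{gamma}, the last two terms sum to at least $-L^2(q^r\bM^rX,\bM^rX)$. Integrate over $s\in[t,r\wedge t_1]$ and then over $r\in[t,T]$ against $\nu$. Add the integral of \eqref{I1}, in which $\bTh=0$. The terms $\pm2(\bS X,v)$ cancel, and we obtain
\begin{align}
(\bV X,X)(t)+\delta\int_t^{t_1}\|v\|^2ds&\les(\bV X,X)(t_1)+\int_t^{t_1}\Big[\big((\bQ+\bar Q+L^2\bV)X,X\big)+(Ru,u)\nonumber\\
&\qquad-\cR-2\int(q^r\bM^rX,\bM^rb+\bN^r\sigma)d\nu\Big]ds.\label{diss}
\end{align}
Take $t_1=T$, $b=\sigma=0$, and $u=0$, that is, $v=-\bPs X$. By \eqref{open},
$$\|\bV(t)\|_{\rm op}\les K+K\int_t^T\|\bV(s)\|_{\rm op}ds,$$
so $\|\bV\|_{\rm op}\les K$. Along \eqref{closed}, formula \eqref{rep} now gives $\int_t^T\|u\|^2ds\les K\|\xi\|^2$, and \eqref{open} gives $\|X(r)\|\les K\|\xi\|$. The same argument applies to the reduced problem. Therefore
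\begin{equation}\label{bound0}
\|\bGa\|_{\rm op}+\|\bM^r\|_{\rm op}+\|\G\|_\infty+\|V\|_\infty+\|M^r\|_\infty\les K.
\end{equation}

\medskip
{\bf Step 2. The energy of the pointwise part is bounded.}
Steps 2--4 concern the reduced problem. Let $U$ stand for $\G$ or for any $M^r$. Then $dU=-f_Uds+\nabla UdW$, where $\nabla U$ is $\Lambda$ or $N^r$, and by \eqref{bound0},
\begin{equation}\label{growth}
|f_U|\les K(1+|\Psi|)(1+|\Psi|+|\nabla U|).
\end{equation}
It\^o's formula for $|U|^2$ and Young's inequality yield
\begin{equation}\label{ZU}
\E_t\int_t^T|\nabla U|^2ds\les K\Big(1+\E_t\int_t^T|\Psi|^2ds\Big).
\end{equation}
Let $x\in\R^n$ be a unit vector. The constant process $X\equiv x$ solves \eqref{forced} with $v=-\Psi x$, $u=0$, $b=-(A+\bar A)x$, and $\sigma=-(C+\bar C)x$. Thus \eqref{diss} gives
\begin{equation}\label{const}
\delta\,\E_t\int_t^{t_1}|\Psi x|^2ds\les\E_t\lan V(t_1)x,x\ran-\lan V(t)x,x\ran+K\E_t\int_t^{t_1}\Big(1+|\Lambda|+\int|N^r|d\nu\Big)ds.
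\end{equation}
Take $t_1=T$ and sum over an orthonormal basis. By \eqref{ZU}, the finite quantity $e=\E_t\int_t^T|\Psi|^2ds$ satisfies $e\les K+K\sqrt{1+e}$. Hence
\begin{equation}\label{bmo}
\E_t\int_t^T\big(|\Psi|^2+|\nabla U|^2\big)ds\les K.
\end{equation}
Together with \eqref{growth} and the Cauchy--Schwarz inequality, this gives
\begin{equation}\label{drift}
\Big(\E_t\int_t^{t_1}|f_U|ds\Big)^2\les K\,\E_t\int_t^{t_1}(1+|\Psi|^2)ds.
\end{equation}

\medskip
{\bf Step 3. The energy is small on short intervals.}
For $t_1=t+h\les T$, set
$$e_t(h)=\E_t\int_t^{t_1}|\Psi|^2ds,\qquad\sd(U)=\Big(\E_t\big|U(t_1)-\E_t[U(t_1)]\big|^2\Big)^{1/2}.$$
We first claim that
\begin{equation}\label{cacc}
e_t(h)\les K\Big(\sqrt h+\sd(\G)+\int_{[t_1,T]}\sd(M^r)\,\nu(dr)\Big).
\end{equation}
By \eqref{bmo}, the last term of \eqref{const} is at most $K\sqrt h$. It remains to estimate the increment of $V$.

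Let $X$ be the closed-loop state of the reduced problem with $X(t)=x$, and let $\Delta=X(t_1)-x$. By Step 1, $\E_t\int_t^T(|X|^2+|u|^2)ds\les K$. Hence $\E_t|\Delta|^2\les K$, and $|\E_t[\Delta]|\les K\sqrt h$ because only the drift contributes to the mean. Splitting $U(t_1)$ into its conditional mean and the remainder, we find
$$\big|\E_t[U(t_1)\Delta]\big|\les K\big(\sqrt h+\sd(U)\big).$$
By \eqref{I1} and $\G\ges0$, it follows that
$$\lan\G(t)x,x\ran\ges\E_t\lan\G(t_1)(x+\Delta),x+\Delta\ran\ges\E_t\lan\G(t_1)x,x\ran-K\big(\sqrt h+\sd(\G)\big).$$
For $r\ges t_1$, identity \eqref{I2} gives $M^r(t)x=\E_t[M^r(t_1)(x+\Delta)]$. Since $q^r(t)=\E_t[q^r(t_1)]$,
\begin{align*}
\E_t\lan q^rM^rx,M^rx\ran(t_1)-\lan q^rM^rx,M^rx\ran(t)&\les K\,\E_t|M^r(t_1)x-M^r(t)x|\\
&\les K\big(\sqrt h+\sd(M^r)\big).
\end{align*}
The indices $r\in[t,t_1)$ contribute a nonnegative amount to $V(t)$ and nothing to $V(t_1)$. This proves \eqref{cacc}.

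Next we bound $\sd(U)$ by the energy spent after $t_1$. Let $\lambda\ges2$ and $t_2=t+\lambda h\les T$, and write
$$U(t_1)=\E_{t_1}[U(t_2)]+\E_{t_1}\int_{t_1}^{t_2}f_Uds.$$
By \eqref{H0a}, \eqref{H0c}, and \eqref{bound0}, the variance of the first term given $\cF_t$ is
$$\E_t\int_t^{t_1}|\sZ_{s,t_2}U(t_2)|^2ds\les\frac K{\lambda-1}.$$
By \eqref{drift}, the conditional second moment of the other term is at most $K(\lambda h+e_t(\lambda h)-e_t(h))$. Inserting both bounds into \eqref{cacc}, we get
$$e_t(h)^2\les K\big(\lambda^{-1}+\lambda h+e_t(\lambda h)-e_t(h)\big),$$
with $K$ independent of $\lambda$. Let $\lambda$ be an integer with $\lambda^\lambda h\les T-t$. Average this inequality over the scales $h,\lambda h,\dots,\lambda^{\lambda-1}h$. The function $e_t$ is nondecreasing, and the differences telescope. By \eqref{bmo},
$$e_t(h)^2\les K\big(\lambda^{-1}+\lambda^\lambda h\big).$$
Put $\bar t=(t_*+T)/2$. Letting $h\to0$ and then $\lambda\to\infty$, and using \eqref{drift}, we conclude that
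\begin{equation}\label{modulus}
\varpi(h):=\sup_U\sup_{t_*<t\les\bar t}\Big\|\E_t\int_t^{t+h}|f_U|ds\Big\|_\infty\longrightarrow0\qquad\hbox{as }h\to0.
\end{equation}

\medskip
{\bf Step 4. The pointwise part is bounded.}
Let $0<h<1\wedge(\bar t-t_*)$ and $t_0>t_*$, and put
$$\ell=h^{-1/2}+\sup_U\sup_{t_0\les t\les T}\|\nabla U(t)\|_\infty<\infty.$$
On $[t_0,T]$, equation \eqref{E3} and \eqref{bound0} give $|\Psi|\les K\ell$, so $|f_U|\les K\ell^2$. For $t_0\les t\les\bar t-h$ and $0<\tau<h$, formulas \eqref{mild} and \eqref{H0b} give
$$\nabla U(t)=\sZ_{t,t+h}U(t+h)+\sZ_{t,t+\tau}\int_{t+\tau}^{t+h}\sP_{t+\tau,s}f_U(s)ds+\int_t^{t+\tau}\sZ_{t,s}f_U(s)ds.$$
By \eqref{H0c}, there is $K_0\ges1$, independent of $h,\tau,t_0$, such that
$$\|\nabla U(t)\|_\infty\les K_0\big(h^{-1/2}+\tau^{-1/2}\varpi(h)+\tau^{1/2}\ell^2\big).$$
Use \eqref{modulus} to fix $h$ with $16K_0^2\varpi(h)\les1$, and take $\tau=(4K_0\ell)^{-2}<h$. The right-hand side is then at most $K_0h^{-1/2}+\ell/2$. On $[\bar t-h,T]$ the functions $\nabla U$ are uniformly bounded by Lemma \ref{lem:lin}. Hence $\ell\les K+\ell/2$ with $K$ independent of $t_0$, and
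\begin{equation}\label{bound1}
\|\Psi\|_\infty+\|\Lambda\|_\infty+\|N^r\|_\infty\les K\qquad\hbox{on }(t_*,T].
\end{equation}

\medskip
{\bf Step 5. The energy of the kernel is bounded.}
We now return to the full problem and prove that
\begin{equation}\label{kerL2}
\int_{t_*}^T\|\h\Psi(s)\|_2^2\,ds<\infty.
\end{equation}
Kernels are viewed as random matrices on $\Omega\times\Omega'$, so that $\|\cdot\|=\|\cdot\|_2$. For a family of kernels $\{\h F^r\}$, write $|\h F|_q^2=\int(q^r\h F^r,\h F^r)d\nu$. Let $\h Z^r$ be the kernel of $\nabla\bM^r$. All pointwise parts are bounded, by \eqref{bound0} and \eqref{bound1}.

Since $\h A_\Psi=\ti A+B\h\Psi$ and $\h C_\Psi=\ti C+D\h\Psi$, the kernel of \eqref{E2} reads
\begin{equation}\label{kerM}
d\h M^r=-(\bH^r\h\Psi+\h F^r)ds+\h Z^rdW+\h N^rdW',
\end{equation}
where $\h F^r=\bM^r\ti A+\bN^r\ti C+\h M^rA_\Psi+\h N^rC_\Psi$. Thus $|\h F|_q\les K(1+|\h M|_q+|\h N|_q)$.

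Expand the kernel of \eqref{E1} by \eqref{product}. The operator standing to the left of $\h\Psi$ is $\bGa B+\bLa^*D+\bC_\Psi^*\G D+\bPs^*R$, which equals $-\bS^*$ by \eqref{E3}. Therefore
\begin{equation}\label{kerG}
d\h\G=-(\bA_\Psi^*\h\G+\bC_\Psi^*\h\Lambda-\bS^*\h\Psi+f_0)ds+\h\Lambda dW+\h\Lambda^*dW',
\end{equation}
where
$$f_0=\bGa\ti A+(\bLa^*+\bC_\Psi^*\G)\ti C+\h\G A_\Psi+\h\Lambda^*C_\Psi+\h A_\Psi^*\G+\h C_\Psi^*(\Lambda+\G C_\Psi)+\h\Psi^*R\Psi+\E[\ti Q].$$
Each term contains at most one unknown kernel, so $\|f_0\|\les K(1+\|\h\G\|+\|\h\Lambda\|+\|\h\Psi\|)$.

Introduce the combinations
$$\eta=\h\G+\int(\h M^r)^*q^rM^rd\nu,\qquad\zeta=\h\Lambda+\int(\h N^r)^*q^rM^rd\nu.$$
The kernel of $\bS$ is $\int[(\bH^r)^*q^r\h M^r+(\h H^r)^*q^rM^r]d\nu$, and $(\h H^r)^*=B^\top(\h M^r)^*+D^\top(\h N^r)^*$. So the kernel of \eqref{E3} becomes
\begin{equation}\label{kerFOC}
g\h\Psi+B^\top\eta+D^\top\zeta+\int(\bH^r)^*q^r\h M^rd\nu+D^\top\G\ti C=0.
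\end{equation}

To find the equation for $\eta$, take the adjoint of \eqref{E2}:
\begin{align*}
d(\h M^r)^*&=-\big[\bA_\Psi^*(\h M^r)^*+\bC_\Psi^*(\h N^r)^*+\h A_\Psi^*(M^r)^\top+\h C_\Psi^*(N^r)^\top\big]ds\\
&\quad+(\h N^r)^*dW+(\h Z^r)^*dW'.
\end{align*}
The right factor $q^rM^r$ is evaluated along $Y'$, and
$$d(q^rM^r)=\big[\gamma^rN^r-q^r(M^rA_\Psi+N^rC_\Psi)\big]ds+(\gamma^rM^r+q^rN^r)dW'.$$
Multiplication by this factor commutes with operators acting in $\omega$. Apply the product rule, integrate in $r$, and add \eqref{kerG}. No boundary term arises, because $\h M^r(r)=0$. We obtain
\begin{equation}\label{eta}
d\eta=-(\bA_\Psi^*\eta+\bC_\Psi^*\zeta-\bS^*\h\Psi+f)ds+\zeta dW+\zeta'dW',
\end{equation}
where
\begin{align*}
\zeta'&=\h\Lambda^*+\int\big[(\h Z^r)^*q^rM^r+(\h M^r)^*(\gamma^rM^r+q^rN^r)\big]d\nu,\\
f&=f_0+\int\Big\{\big[\h A_\Psi^*(M^r)^\top+\h C_\Psi^*(N^r)^\top\big]q^rM^r-(\h Z^r)^*(\gamma^rM^r+q^rN^r)\\
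&\qquad\qquad-(\h M^r)^*\big[\gamma^rN^r-q^r(M^rA_\Psi+N^rC_\Psi)\big]\Big\}d\nu.
\end{align*}
Define nonnegative functions $a(s)$ and $z(s)$ by
$$a^2=\|\eta\|^2+|\h M|_q^2,\qquad z^2=\|\h\Psi\|^2+\|\zeta'\|^2+|\h Z|_q^2+|\h N|_q^2.$$
In $\eta$, $\zeta'$, and $f$, the kernels $(\h M^r)^*$ and $(\h Z^r)^*$ are always followed by $q^r$ or $\gamma^r$. Hence \eqref{gamma} gives $\|\h\G\|+\|\h\Lambda\|\les K(a+z)$, and then
\begin{equation}\label{linear}
\|f\|+|\h F|_q\les K(1+a+z).
\end{equation}

By \eqref{bound0}, we can fix $\kappa>0$ with $\kappa\|\bGa\|_{\rm op}\les1$ on $(t_*,T]$. Given $t<t_1$, let $X$ be the matrix-valued solution of \eqref{forced} on $[t,t_1]$ with
$$X(t)=-\kappa\eta(t),\qquad v=\h\Psi,\qquad b=\sigma=0,\qquad\rho=-\kappa\zeta'.$$
From \eqref{I1}, \eqref{eta}, and \eqref{kerM},
\begin{align*}
\frac d{ds}(\bGa X,X)&=-(\bQ X,X)-(Ru,u)+(g\h\Psi,\h\Psi)-2(\bS X,\h\Psi)+\kappa^2(\bGa\zeta',\zeta'),\\
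\frac d{ds}(\eta,X)&=(\bS X,\h\Psi)+(B^\top\eta+D^\top\zeta,\h\Psi)-\kappa\|\zeta'\|^2-(f,X),\\
\frac d{ds}|\h M|_q^2&=|\h Z|_q^2+|\h N|_q^2+2\int\big[(\gamma^r\h M^r,\h Z^r)-(q^r\h M^r,\bH^r\h\Psi+\h F^r)\big]d\nu.
\end{align*}
Consider
$$\mathcal E=(\bGa X,X)+2(\eta,X)-|\h M|_q^2.$$
In $\dot{\mathcal E}$ the terms containing $\bS$ cancel. By \eqref{kerFOC}, the other terms paired with $\h\Psi$ add up to $-(g\h\Psi,\h\Psi)-2(D^\top\G\ti C,\h\Psi)$. With $c_0=\min\{1,\delta,\kappa\}$, estimates \eqref{gamma} and \eqref{linear} therefore give
$$\dot{\mathcal E}\les-c_0\big(z^2+\|u\|^2\big)+K(1+a+z)(1+a+\|X\|).$$
At the endpoints, the choice of $X(t)$ and the inequality $\bGa\ges0$ give
$$\mathcal E(t)\les-c_0a(t)^2,\qquad\mathcal E(t_1)\ges-2a(t_1)\|X(t_1)\|-a(t_1)^2.$$
Put $\Pi^2=a(t)^2+\int_t^{t_1}(z^2+\|u\|^2)ds$. By \eqref{open}, $\|X\|\les K\Pi$ on $[t,t_1]$. Integrating $\dot{\mathcal E}$, we get
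$$c_0\Pi^2\les Ka(t_1)\Pi+a(t_1)^2+K\int_t^{t_1}(1+a+z)(1+a+\Pi)ds.$$
By Young's inequality, there is $K_1$, independent of $t$ and $t_1$, such that
$$\Pi^2\les K_1\Big(1+a(t_1)^2+\int_t^{t_1}a^2ds+(t_1-t)\Pi^2\Big).$$
Fix $t_1\in(t_*,T)$ with $K_1(t_1-t_*)\les1/2$. Then
$$a(t)^2+\int_t^{t_1}z^2ds\les2K_1\Big(1+a(t_1)^2+\int_t^{t_1}a^2ds\Big),\qquad t_*<t<t_1,$$
and Gr\"onwall's inequality proves \eqref{kerL2}.

\medskip
{\bf Step 6. The kernel is bounded.}
For $p\in\{2,\diamond,\infty\}$, let
$$w_p(s)=1+\|\h\G(s)\|_p+\|\h\Lambda(s)\|_p+\esssup_r\big(\|\h M^r(s)\|_p+\|\h N^r(s)\|_p\big),$$
the essential supremum being taken with respect to $\nu$. Put $\phi=1+\|\h\Psi\|_2$. By \eqref{kerL2}, $\phi\in L^2(t_*,T)$.

The norm $\|\cdot\|_2$ of a kernel is the Hilbert--Schmidt norm of the associated operator. The kernel part of $(\bH^r)^*q^r\bM^r$ is $(H^r)^\top q^r\h M^r$ plus the composition of $(\h H^r)^*$ with $q^r\bM^r$. The latter operator is bounded by \eqref{bound0}. So \eqref{E3} gives $\phi\les Kw_2$. By \eqref{comp}, the kernels of the drifts in \eqref{E1}--\eqref{E2} have $\|\cdot\|_2$-norm at most $K\phi w_2$. Thus \eqref{smooth} yields
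\begin{equation}\label{volterra}
w_2(t)\les K+K\int_t^T\frac{\phi(s)w_2(s)}{\sqrt{s-t}}\,ds.
\end{equation}
By the Hardy--Littlewood--Sobolev inequality \cite[Chapter V]{Stein}, convolution with $|s|^{-1/2}$ is bounded from $L^{3/2}(\R)$ to $L^6(\R)$. For $t_*<t_0<t_1$, we deduce from \eqref{volterra} and H\"older's inequality that
$$\|w_2\|_{L^6(t_0,t_1)}\les K(t_1)+K\|\phi\|_{L^2(t_*,t_1)}\|w_2\|_{L^6(t_0,t_1)},$$
where $K(t_1)$ accounts for the integral over $[t_1,T]$. Choose $t_1$ so close to $t_*$ that the last term can be absorbed, and let $t_0\downarrow t_*$. Then $w_2\in L^6(t_*,T)$, so $\phi w_2\les Kw_2^2\in L^3(t_*,T)$. Since $s^{-1/2}\in L^{3/2}(0,T)$, inequality \eqref{volterra} shows that $w_2$ is bounded, and hence so is $\phi$.

Now take $p=\diamond$. By \eqref{comp} and the bounds just obtained, $\|\h\Psi\|_p\les Kw_p$, and the kernels of the drifts are also bounded by $Kw_p$ in $\|\cdot\|_p$. Hence
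$$w_p(t)\les K+K\int_t^T\frac{w_p(s)}{\sqrt{s-t}}\,ds.$$
The exponential weight used in Lemma \ref{lem:lin} shows that $w_\diamond$ and $\|\h\Psi\|_\diamond$ are bounded. With this known, \eqref{comp} allows the same argument for $p=\infty$. Thus $\|\h\Psi\|_\infty\les K$, which with \eqref{bound1} proves \eqref{goal}. Theorem \ref{main}(i) follows.

\section{Verification Theorem and Uniqueness}\label{sec:verif}

Both remaining parts of the theorem come from one expansion, which holds for every feedback operator.

\begin{lemma}\label{lem:exp}
Let $\bPs\in\sO$ be a feedback operator. Let $\bGa,\bM^r$ solve \eqref{E1}--\eqref{E2}, and define $\bTh$ by the expression in \eqref{E3}. For a deviation $u(\cdot)\in\sU[t,t+\e]$, put
$$v=u-\bPs X^\e,\qquad\alpha^2=\e\|\xi\|^2+\int_t^{t+\e}\|v\|^2ds.$$
Then, with $K$ independent of $t,\xi,\e,u(\cdot)$,
\begin{equation}\label{expansion}
\Big|J^\e(t,\xi;u(\cdot))-J^0(t,\xi)-\int_t^{t+\e}\big[(gv,v)+2(\bTh\xi,v)\big]ds\Big|\les K\sqrt\e\,\alpha^2.
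\end{equation}
\end{lemma}

\begin{proof}
The process $X^\e$ solves \eqref{forced} with $\rho=0$. On $[t,t+\e]$ we have
$$b=\bar A(\E_t[X^\e]-X^\e),\qquad\sigma=\bar C(\E_t[X^\e]-X^\e),$$
and afterwards $v=b=\sigma=0$. Gr\"onwall's inequality gives $\|X^\e(s)-\xi\|\les K\alpha$ on $[t,t+\e]$. Since $\E_t[\xi]=\xi$, it follows that
\begin{equation}\label{small}
\|X^\e-\xi\|+\|b\|+\|\sigma\|\les K\alpha\quad\hbox{on }[t,t+\e],\qquad\int_t^{t+\e}\big(\|X^\e\|^2+\|u\|^2\big)ds\les K\alpha^2.
\end{equation}
In particular, $\int_t^{t+\e}|\cR|ds\les K\sqrt\e\,\alpha^2$. By \eqref{I1} and \eqref{small}, the part of $J^\e$ that does not involve $\E_t$ equals
\begin{equation}\label{part1}
(\bGa(t)\xi,\xi)+\int_t^{t+\e}\big[(gv,v)+2((\bTh-\bS)\xi,v)\big]ds+O(\sqrt\e\,\alpha^2).
\end{equation}

The other part is $\int_{[t,T]}\big(q^r(t)\E_t[X^\e(r)],\E_t[X^\e(r)]\big)\nu(dr)$. By \eqref{I2},
$$\E_t[X^\e(r)]=\bM^r(t)\xi+\E_t\int_t^{r\wedge(t+\e)}\bH^rv\,ds+\E_t\int_t^{r\wedge(t+\e)}(\bM^rb+\bN^r\sigma)ds.$$
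The last two terms have norms at most $K\sqrt\e\,\alpha$ and $K\e\alpha$. Expanding the square and using $\sqrt\e\|\xi\|\les\alpha$, we see that this part equals
\begin{equation}\label{part2}
\big((\bV-\bGa)(t)\xi,\xi\big)+2\int_t^{t+\e}\!\!\int\big(q^r(t)\bM^r(t)\xi,\bH^r(s)v(s)\big)d\nu\,ds+O(\sqrt\e\,\alpha^2).
\end{equation}
Apply \eqref{ito} below to the constant process $\xi$. Since $\gamma^r$, $\nabla\bM^r$, and the drift of $\bM^r$ are bounded,
$$\|q^r(s)\bM^r(s)\xi-q^r(t)\bM^r(t)\xi\|\les K\sqrt{s-t}\,\|\xi\|,\qquad t\les s\les r.$$
So the middle term of \eqref{part2} is $2\int_t^{t+\e}(\bS\xi,v)ds+O(\sqrt\e\,\alpha^2)$. Adding \eqref{part1} and \eqref{part2}, and recalling that $J^0(t,\xi)=(\bV(t)\xi,\xi)$, we obtain \eqref{expansion}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}\,{\rm(ii)--(iii)}]
For $\bPs^\dag$ we have $\bTh=0$ and $g\ges\delta I$. Thus \eqref{expansion} gives \eqref{gap} as soon as $K\sqrt\e\les\delta/2$. In particular, $\bPs^\dag$ is an equilibrium. The formula for its cost follows from \eqref{rep}.

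Conversely, let $\bPs\in\sO$ be an equilibrium. Fix a rational $\tau\in[0,T)$ and $\xi,u\in L^2_{\cF_\tau}$. For $s\ges\tau$, put
$$v_0(s)=u-\bPs(s)\xi,\qquad\varphi(s)=(gv_0,v_0)+2(\bTh\xi,v_0).$$
For the constant deviation $u$ at $(t,\xi)$ with $t>\tau$, we have $\|v-v_0\|=O(\sqrt\e)$ and $\alpha^2=O(\e)$. By \eqref{expansion} and Definition \ref{def}, $\varphi(t)\ges0$ at every Lebesgue point $t>\tau$ of $\varphi$.

Let $(\xi,u)$ run through a countable dense set for each rational $\tau$. The union of the spaces $L^2_{\cF_\tau}$, $\tau<t$, is dense in $L^2_{\cF_t}$. Hence, for almost every $t$,
$$(g(t)v,v)+2(\bTh(t)\xi,v)\ges0\qquad\hbox{for all }\xi,v\in L^2_{\cF_t}.$$
Scaling $\xi$ shows that $\bTh(t)$ is the zero operator. Its kernel part is compact. For $t>0$ the $\sigma$-field $\cF_t$ has no atoms, so a nonzero multiplication operator on $L^2_{\cF_t}$ is not compact. Both parts of $\bTh(t)$ therefore vanish. Thus $\bPs$ solves \eqref{E1}--\eqref{E3}, and $\bPs=\bPs^\dag$ by part (i).
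\end{proof}

\section{Conclusions}\label{sec:concl}

Under (H0)--(H3), the equilibrium theorem of \cite{WY} holds with all coefficients random, and it comes with uniqueness in $\sO$ and the uniform bound \eqref{gap}. The two averaging operators have separate effects. The conditional expectation produces the family $\{\bM^r\}$ and the correction $\bS$ in the feedback law. The expectation produces the kernels, and it has no influence on the pointwise part.

Several questions are not settled here.

\medskip
$\bullet$ We do not cover arbitrary progressively measurable coefficients. Factors of type (b) can have any dimension, but our bounds depend on the constant in \eqref{H0c}, so we cannot let the dimension tend to infinity.

\medskip
$\bullet$ Some condition on $G$ is needed for Theorem \ref{main}(i). We do not know whether the condition on $\bar Q$ and $\bar G$ in (H3) can be removed.

\medskip
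$\bullet$ Uniqueness is proved among the linear feedback operators in $\sO$. Nothing is claimed about nonlinear or unbounded feedbacks.

\medskip
$\bullet$ We have not treated the pre-committed and na\"{\i}ve solutions of \cite{WY}, or the convergence of its multi-person games, for random coefficients.

\appendix
\section*{Appendix}
\setcounter{section}{1}\setcounter{equation}{0}

\subsection*{A1: Proof of Proposition \ref{prop:ex}}

Let $Y^{t,y}$ be the factor started from $y$ at time $t$, and let $\sP_{t,s}f(y)=\E[f(Y^{t,y}(s))]$. For $f\in C_b^1$, define $\sZ_{t,s}f=\varsigma(t,\cdot)\partial_y\sP_{t,s}f$ in case (a), and $\sZ_{t,s}f=\lan\Sigma,\partial_y\sP_{t,s}f\ran$ in case (b). For such $f$, \eqref{H0a} is the Clark--Ocone formula, and \eqref{H0b} follows from the Markov property. Differentiating the flow gives
\begin{equation}\label{lip}
|\sZ_{t,s}f|\les K\,{\rm Lip}(f).
\end{equation}
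We shall find a random variable $\pi$, depending on $(t,s,y)$ but not on $f$, such that
\begin{equation}\label{weight}
\sZ_{t,s}f(y)=\E[f(Y^{t,y}(s))\pi],\qquad\E[\pi]=0,\qquad\E[\pi^2]\les\frac L{s-t}.
\end{equation}
This defines $\sZ_{t,s}$ as a signed kernel and gives \eqref{H0c}. The monotone class theorem then extends \eqref{H0a}, \eqref{H0b}, and joint measurability to bounded Borel $f$.

In case (a), \eqref{weight} is the Bismut--Elworthy--Li formula \cite{EL}, with
$$\pi=\frac{\varsigma(t,y)}{s-t}\int_t^s\frac{\partial_yY^{t,y}(\theta)}{\varsigma(\theta,Y^{t,y}(\theta))}\,dW(\theta).$$

In case (b), put $\tau=s-t$. For $c\in\R^k$, the function $\psi(\theta)=c^\top e^{-\theta\tau\Xi}\Sigma$ solves the scalar linear differential equation of order $k$ associated with the characteristic polynomial of $-\tau\Xi$. The map from Cauchy data at $0$ to solutions in $L^2(0,1)$ is injective and depends continuously on $\tau\in[0,T]$. By compactness, $|\psi(0)|^2\les L\int_0^1\psi^2d\theta$ with $L$ independent of $\tau$. That is,
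$$|c^\top\Sigma|^2\les\frac L\tau\int_0^\tau|c^\top e^{-\theta\Xi}\Sigma|^2d\theta,\qquad c\in\R^k.$$
By the Riesz representation theorem, there is $j\in L^2(0,\tau)$ with
$$\int_0^\tau e^{-\theta\Xi}\Sigma\,j(\theta)d\theta=\Sigma,\qquad\int_0^\tau j^2d\theta\les\frac L\tau.$$
Now $Y^{t,y}(s)=e^{\tau\Xi}\big(y+\int_0^\tau e^{-\theta\Xi}\Sigma\,dW(t+\theta)\big)$. So moving $y$ in the direction $\Sigma$ has the same effect as adding the drift $j$ to the Brownian motion. The Cameron--Martin formula gives \eqref{weight} with $\pi=\int_0^\tau j(\theta)dW(t+\theta)$.

Finally, \eqref{lip} extends to bounded Lipschitz $f$ by mollification. It bounds $\sZ_{s,T}G$, and it gives
$$|\lan\gamma^rx,x\ran|\les K|H_0(r)x|^2\les K\lan q^rx,x\ran.$$
This is (H3).\qed

\subsection*{A2: Proof of Lemma \ref{lem:mild}}

A BSDE with a given bounded drift and terminal value has a unique square-integrable solution. Formula \eqref{mild} follows from \eqref{H0a} and the stochastic Fubini theorem.

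On $\Omega\times\Omega'$, the martingale closed by $f(Y(s),Y'(s))$ has the value $(\sP_{t,s}\otimes\sP_{t,s})f$ at time $t$. Its integrands against $dW$ and $dW'$ are $(\sZ_{t,s}\otimes\sP_{t,s})f$ and $(\sP_{t,s}\otimes\sZ_{t,s})f$. For product functions this is It\^o's product rule, and the general case follows by the monotone class theorem. Hence $\h P,\h Z_1,\h Z_2$ are given by the analogues of \eqref{mild} with these three operators. The last two annihilate constants, by \eqref{H0c}.

Let $\mathsf K$ be any of the three. By \eqref{H0c} and Jensen's inequality,
$$|\mathsf Kf|^2\les\frac K{s-t}(\sP_{t,s}\otimes\sP_{t,s})|f|^2.$$
Since $\mu_t\sP_{t,s}=\mu_s$, we may integrate this inequality, or take its essential supremum, in each variable separately. This gives $\|\mathsf Kf\|_p\les K(s-t)^{-1/2}\|f\|_p$ for $p\in\{2,\diamond,\infty\}$, and \eqref{smooth} follows. The pointwise part is estimated in the same way.\qed

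\subsection*{A3: Proof of Lemma \ref{lem:ito}}

Suppose that $\sL\bP+\bF=0$ and $dX=b_1ds+\sigma_1dW+\rho\,dW'$. We claim that
\begin{equation}\label{ito}
d(\bP X)=\big[-\bF X+\bP b_1+(\nabla'\bP)\sigma_1\big]ds+\big[(\nabla\bP)X+P\sigma_1\big]dW+\bP\rho\,dW'.
\end{equation}
For the pointwise part, this is the product rule. For the kernel, introduce a third copy $(W'',Y'')$, and let a double prime on $X,b_1,\sigma_1,\rho$ denote evaluation at $(\omega'',\omega')$. With the kernels evaluated along $(Y,Y'')$,
\begin{align*}
d(\h PX'')&=(-\h FX''+\h Pb_1''+\h Z_2\sigma_1'')ds+\h Z_1X''dW+\h P\rho''dW'\\
&\quad+(\h Z_2X''+\h P\sigma_1'')dW''.
\end{align*}
Integration over $\omega''$ removes the last term and passes under the other integrals. This proves \eqref{ito}.

Take $b_1=\bA_\Psi X+Bv+b$ and $\sigma_1=\bC_\Psi X+Dv+\sigma$. For $\bP=\bM^r$, formulas \eqref{ito} and \eqref{E2} give \eqref{I2}. For $\bP=\bGa$, we use $\bGa^*=\bGa$ and $\nabla'\bGa=\bLa^*$ to get
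$$\frac d{ds}(\bGa X,X)=-(\bF X,X)+2(\bGa X,b_1)+2(\bLa X,\sigma_1)+(\G\sigma_1,\sigma_1)+(\bGa\rho,\rho).$$
With $\bF$ read off from \eqref{E1}, the right-hand side equals
$$-(\bQ X,X)-(R\bPs X,\bPs X)+2\big((B^\top\bGa+D^\top\bLa+D^\top\G\bC_\Psi)X,v\big)+(D^\top\G Dv,v)+(\bGa\rho,\rho)+\cR.$$
Adding $(\bQ X,X)+(Ru,u)$ with $u=\bPs X+v$ gives \eqref{I1}.\qed

\end{document}
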